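# Scheduled relaxation in space and time: two weights give nearly linear complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scheduled Relaxation Jacobi (SRJ) method cycles through $P$ relaxation weights and applies each of them to the whole grid. On a cube with $N^d$ points it needs at least of the order of $N^{d+1}$ point updates, far more than multigrid. We ask what can be gained if the schedule also prescribes *where* each weight is applied. For the standard discretization of the Dirichlet Poisson problem on any connected set of $n$ lattice points in dimension $d\ge2$, we prove that a fixed sequence of $O(n\log^{13/2}n)$ point relaxations, with the weights 1 and 2 only, reduces the energy norm of every error by a factor $n$. This norm never increases, and no coarse grid or auxiliary vector is used. A nearly linear bound also holds for uniformly elliptic variable coefficients. With a single weight, every sequence needs at least of the order of $N^{d+1}$ relaxations on the cube. With unrestricted real weights, and $N+1$ a power of two, we obtain the exact discrete Poisson solution on squares and three-dimensional cubes in the optimal number $O(N)$ of parallel sweeps. The schedules are precomputed, and their set-up cost is not counted.

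## 1. Introduction

Finite difference discretizations of elliptic equations lead to large sparse linear systems. The simplest operation on such a system is a point relaxation, which adds to one unknown a multiple of its own residual. The Jacobi, Gauss–Seidel and successive overrelaxation (SOR) methods consist of this operation alone. They are easy to program on irregular domains, but slow on fine grids.

Yang and Mittal [1] showed that the Jacobi method becomes much faster when its weight follows a schedule with $P$ levels. Adsuara et al. [2, ACCA henceforth] computed such SRJ schemes up to $P=15$, compared them with direct solvers, and treated irregular domains by relaxing only the points selected by a mask. The minimax schedule of a given length was later identified with the Chebyshev one [3]. All these schemes share a limitation. Information advances one cell per iteration, so a small tolerance on a cube of side $N$ costs at least of the order of $N$ iterations, or $N^{d+1}$ point relaxations. Optimal SOR has the same order of cost [4].

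In ACCA the weight changes from step to step, while the mask stays fixed. Here we ask how fast relaxation can be when the mask is scheduled too.

The order of the updates in SOR has long been studied [5, 6], and so have weights that depend on position [7]. Step-dependent block-diagonal weights have recently been used in multigrid smoothers [8]. However, we know of no sequence of point relaxations that has been shown to improve the exponent $d+1$. Multigrid [9] and graph-based solvers [10] reach linear or nearly linear cost, but they employ corrections that are not point relaxations.

We show that, for $d\ge2$, two levels already lower the exponent to $d$, up to logarithms. The two weights are the same for every resolution and every domain. The reason is that a relaxation with weight 2 is a reflection in the energy norm. A suitable sequence of reflections concentrates a chosen component of the error at one grid point. One Gauss–Seidel step removes it, and the reversed sequence restores the other components. The main task is to do this at a cost nearly proportional to the support of the component.

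We define the schemes in Sect. 2 and prove lower bounds in Sect. 3. The two-level scheme is constructed in Sect. 4. In Sect. 5 we allow arbitrary real weights and obtain a direct solver on squares and cubes. Limitations are discussed in Sect. 6.

## 2. Local SRJ schemes

Let $\Omega\subset\mathbb Z^d$ be a set of $n\ge3$ points, connected through nearest neighbours $x\sim y$. By *the cube* we mean $\Omega=\{1,\dots,N\}^d$. Grid functions vanish outside $\Omega$. After division by the diagonal, the discrete Dirichlet problem reads $Au=b$, with

$$(Au)(x)=u(x)-\frac1{2d}\sum_{y\sim x}u(y),\qquad x\in\Omega .$$

The eigenvalues $\kappa$ of $A$ lie in $(0,2)$. We write $|u|$ for the Euclidean norm and $\langle u,v\rangle=u^TAv$ for the energy product. The energy norm satisfies

$$\|u\|^2=\frac1{2d}\sum_{\{x,y\}}\big(u(x)-u(y)\big)^2=\int a(\xi)\,|\hat u(\xi)|^2\,d\xi,\qquad a(\xi)=\frac2d\sum_{i=1}^d\sin^2\frac{\xi_i}2 .$$

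The sum runs over the edges of $\mathbb Z^d$, and $d\xi$ is the normalized measure on $[-\pi,\pi]^d$. Angles, orthogonality and operator norms refer to the energy product unless otherwise stated. The indicator $\delta_x$ of a point is a unit vector. For $x\ne y$, the product $\langle\delta_x,\delta_y\rangle$ equals $-1/(2d)$ if $x\sim y$, and zero otherwise.

A relaxation at $x$ with weight $\omega\neq0$ is the update $u(x)\leftarrow u(x)+\omega\,(b-Au)(x)$. It transforms the error $e=A^{-1}b-u$ into

$$R_x^\omega e=e-\omega\langle e,\delta_x\rangle\delta_x .$$

A *sweep* relaxes a set of points, no two of which are neighbours, each with its own weight. It is a masked Jacobi step whose updates commute. A *local SRJ scheme* is a finite sequence of sweeps, chosen independently of $b$ and of the initial guess. We denote by

- $S$ the number of sweeps;
- $W$ the work, that is, the total number of point relaxations;
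- $P$ the number of levels, that is, of distinct weights;
- $G$ the operator that maps the initial error to the final one.

For $v\ne0$ we define the projection and the reflection

$$\Pi_v=I-\frac{v\langle v,\cdot\rangle}{\|v\|^2},\qquad \sigma_v=I-2\,\frac{v\langle v,\cdot\rangle}{\|v\|^2}.$$

Thus $R_x^1=\Pi_{\delta_x}$ and $R_x^2=\sigma_{\delta_x}$. For $D\subset\Omega$, let $H_D$ be the space of functions supported in $D$. An operator *acts on* $H_D$ if it maps $H_D$ into itself and is the identity on $H_D^\perp$. Every $R_x^\omega$ with $x\in D$ does so.

We put $\ell=\lceil\log_2n\rceil$. Except in Sect. 4.5, positive constants $c$ and the constants in $O(\cdot)$ depend only on $d$.

## 3. Limits on the performance

Let $\tau=A^{-1}\mathbf 1$ and $T=\|\tau\|^2$. Since $\langle v,\tau\rangle=\sum_xv(x)$, we have $T\ge(\sum_xv(x))^2/\|v\|^2$ for every $v\neq0$. On the cube, taking for $v$ the lowest sine mode gives $T\ge cN^{d+2}$.

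**Theorem 1.** *Consider a local SRJ scheme with $\|G\|\le1/2$.*

*(a) If all weights lie in $(0,\omega]$ with $\omega<2$, then $W\ge(2-\omega)T/(4\omega)$.*

*(b) If $P=1$, then $W\ge\frac14\sqrt{nT}$. On the cube, $W\ge cN^{d+1}$.*

*(c) Let $\Gamma$ be the largest norm of the product of the first $s$ sweeps, $0\le s\le S$. Then $16\,\Gamma^2SW\ge T$.*

*(d) If $d=1$ and all weights lie in $(0,2]$, then $W\ge n^2/24$.*

*Proof.* Start from the error $\tau$, and let $\Delta_k$ be the amount added to $u$ by the $k$-th relaxation. Then

$$\sum_{k=1}^W\Delta_k=\langle\tau-G\tau,\tau\rangle\ge T/2. \tag{1}$$

(a) A relaxation with weight $\omega_k$ lowers $\|e\|^2$ by $(2-\omega_k)\Delta_k^2/\omega_k$. Hence $\sum\Delta_k^2\le\omega T/(2-\omega)$. The claim follows from Eq. (1) and the Cauchy–Schwarz inequality.

(b) Kahan's determinant argument [11] gives $|1-\omega|^W=|\det G|\le2^{-n}$, so that $0<\omega<2$. Also $W\ge n$, because $I-G$ is invertible and has rank at most $W$. If $\omega\le3/2$, part (a) gives $W\ge T/12$, and so $W^2\ge nT/12$. If $\omega>3/2$, then $\omega-1\ge4^{-(2-\omega)}$, whence $W\ge n/(2(2-\omega))$. Multiplying by $W\ge(2-\omega)T/8$ gives $W^2\ge nT/16$.

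(c) Let sweep $s$ contain $k_s$ points. Their indicators are orthonormal, so within that sweep $\sum\Delta_k^2\le(2\Gamma)^2T$. By Eq. (1),

$$T/2\le2\Gamma\sqrt T\sum_s\sqrt{k_s}\le2\Gamma\sqrt{TSW}.$$

(d) Take $\Omega=\{1,\dots,n\}$. Then $\tau(x)=x(n+1-x)$ and $T\ge n^3/6$. A relaxation at $x$ replaces the differences $e(x)-e(x-1)$ and $e(x+1)-e(x)$ by convex combinations of them. All differences therefore stay in $[-n,n]$. Hence $|\Delta_k|\le2n$, and Eq. (1) applies. ∎

By part (b), no ordering or repetition of the updates improves the order of cost of optimal SOR while a single weight is used. By part (d), a nearly linear scheme with weights in $(0,2]$ requires $d\ge2$. We assume $d\ge 2$ from now on.

## 4. Finding a two-level scheme

We first show that point relaxations can reproduce any projection $\Pi_\psi$, at a cost nearly proportional to the size of a connected set supporting $\psi$. We then choose the directions $\psi$.

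### 4.1. Reflections on two points

We call $\sigma_v$ an *edge reflection* if $v$ is supported in a pair of neighbouring points of $\Omega$.

We need the following known result. If finitely many matrices with algebraic entries generate a dense subgroup of $SU(2)$, then every element of $SU(2)$ is within $\eta$ of a word of length $O(\log(1/\eta))$ in these matrices and their inverses, with a constant depending on the matrices. It combines the spectral gap theorem of Bourgain and Gamburd [12, Theorem 1] with Harrow, Recht and Chuang [13, Theorem 1].

**Lemma 1.** *For $0<\eta\le1/2$, every edge reflection is within $\eta$ of a product of $O(\log(1/\eta))$ relaxations with weight 2.*

*Proof.* The support of $v$ lies in a path $x\sim y\sim z$ of three distinct points of $\Omega$. The points $x$ and $z$ cannot be neighbours, so the Gram matrix of $\delta_x,\delta_y,\delta_z$ depends only on $d$.

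On the span of these vectors, $R_x^2R_y^2$ and $R_y^2R_z^2$ are rotations about different axes. Their common angle $\alpha$ satisfies $2\cos\alpha=d^{-2}-2$. This rational number is not an integer, hence not an algebraic integer, and so $\alpha/\pi$ is irrational. The closure of the group they generate thus contains all rotations about two axes, and equals $SO(3)$.

In a Gram–Schmidt basis, the lifts of the two rotations to $SU(2)$ have algebraic entries and generate a dense subgroup. It remains to apply the quoted result to a lift of the rotation $R_x^2\sigma_v$. ∎

### 4.2. Building a grid function with little energy

A *construction* of a function $\psi$ consists of points $x_0,x_1,\dots,x_L=x_0$ of $\Omega$, consecutive ones being equal or neighbours, and of functions

$$f_0=0,\ f_1,\ \dots,\ f_L=\psi,\qquad f_k-f_{k-1}\in\mathbb R\,\delta_{x_k}.$$

Its *length* is $L$, its *height* is $B=\max_k\|f_k\|$, and its *base* is $x_0$.

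The next proof carries a spike along the walk and adjusts it to keep the energy constant. Its last step is the amplitude amplification used in quantum search [14].

**Lemma 2.** *Suppose that a unit vector $\psi$ has a construction of length $L$ and height $B$, based at $x$. Then $\Pi_\psi=UR_x^1U^{-1}$, where $U$ is a product of $O(BL)$ edge reflections.*

*Proof.* Changing the sign of $\psi$ if necessary, let $\Theta\in[0,\pi/2]$ be its angle with $\delta_x$. It suffices to obtain $U\delta_x=\psi$, and we may assume $\Theta>0$. Put

$$K=\lceil B\rceil,\qquad \theta=\frac\Theta{2K},\qquad s=\frac{\sin\theta}{\sin\Theta}\le\frac{\pi}{4K}\le\frac1B .$$

Turning $\delta_x$ towards $\psi$ through the angle $\theta$ gives a unit vector of the form $v=s\psi+t\delta_x$.

Since $\|sf_k\|\le1$, there is a real $t_k$ for which $v_k=sf_k+t_k\delta_{x_k}$ is a unit vector. We take $t_0=1$ and $t_L=t$, so that $v_0=\delta_x$ and $v_L=v$. The difference $v_k-v_{k-1}$ is supported in $\{x_{k-1},x_k\}$. When it is nonzero, the corresponding edge reflection maps $v_{k-1}$ to $v_k$.

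The product $V$ of these reflections satisfies $V\delta_x=v$, so $\sigma_v=V\sigma_{\delta_x}V^{-1}$. The operator $\sigma_v\sigma_{\delta_x}$ rotates the plane of $\delta_x$ and $\psi$ through $2\theta$, in the direction from $\delta_x$ to $\psi$. We take $U=(\sigma_v\sigma_{\delta_x})^K$, which has at most $K(2L+2)$ factors. ∎

Writing down the values of a smooth $\psi$ one at a time gives a short construction. Its height can be a power of $n$, because of the jump between the finished and unfinished regions. We avoid this by smoothing the jump at every scale.

**Lemma 3.** *Every unit vector $\psi$ supported in a connected set $D\subset\Omega$ has a construction of length $O(\ell\,|D|)$ and height $O(\ell^{5/2})$.*

*Proof.* **Step 1: a local bound.** If $f$ is a function on $\mathbb Z^2$ supported in a square of side $n$, then

$$\max f^2\le\int\frac{d\xi}{a+n^{-2}}\ \int(a+n^{-2})|\hat f|^2\,d\xi=O(\ell)\,\|f\|^2 .$$

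This is the usual discrete Sobolev inequality. The first integral is $O(\ell)$, and the second is $O(\|f\|^2)$ by the Poincaré inequality. We apply it to $\psi$ on each plane parallel to the first two axes and sum. For every box $Q$ with at most $h$ points per side, we obtain

$$|\psi\,\mathbf 1_Q|=O(h\sqrt\ell). \tag{2}$$

**Step 2: a tree of pieces.** Each node of the tree is a triple $(Q,D',\chi)$. Here $Q$ is a box, $D'\subset D\cap Q$ is connected, and $\chi:\mathbb Z^d\to[0,1]$ is such that $\psi\chi$ is supported in $Q$. The *piece* of the node is $\psi\chi\mathbf 1_{D'}$. The root consists of the bounding box of $D$, the set $D$ and $\chi=1$.

Let $h$ be the longest side of $Q$. If $h\le12\ell$, the node is a leaf. Otherwise the middle third of that side contains $\ell$ disjoint slabs, each $\lfloor h/(4\ell)\rfloor$ layers thick. Choose one containing at most $|D'|/\ell$ points of $D'$.

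Let $Q_-$ and $Q_+$ be the two boxes that cover $Q$ and overlap exactly in this slab. Linear interpolation across the slab gives functions $\chi_\pm\ge0$ with $\chi_-+\chi_+=1$, such that $\chi_\pm$ vanishes on $Q\setminus Q_\pm$ and has Lipschitz constant at most $4\ell/h$. The children of the node are the triples $(Q_\pm,D'',\chi\chi_\pm)$, where $D''$ runs over the connected components of $D'\cap Q_\pm$. Their pieces add up to the piece of the parent.

In any $d$ generations the longest side shrinks by a factor $2/3$, so the depth is $O(\ell)$. The sum of $|D'|$ over a generation grows by at most a factor $1+1/\ell$ from one generation to the next. Hence

$$\sum_{\text{nodes}}|D'|=O(\ell\,|D|). \tag{3}$$

**Step 3: the energy of the pieces.** Consider a node with longest side $h$. Summing a geometric series over its ancestors gives $\operatorname{Lip}\chi=O(\ell/h)$. On each edge meeting $Q$, we apply the product rule with $\psi$ evaluated at an endpoint in $Q$. Together with Eq. (2), this yields

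$$\|\psi\chi\|\le\|\psi\|+\operatorname{Lip}\chi\;|\psi\mathbf 1_Q|=O(\ell^{3/2}). \tag{4}$$

If two neighbours lie in the support of $\psi\chi$ and one belongs to $D'$, so does the other. This holds at the root. It passes to a child because both points then lie in $D'\cap Q_\pm$, and hence in the same component.

Each piece is therefore obtained from $\psi\chi$ by keeping some connected components of its support. Restrictions to different components are orthogonal. Applying Eq. (4) once for each sign, we find that the pieces of any set of children of one node have a sum of norm $O(\ell^{3/2})$.

**Step 4: the walk.** We construct the piece of a node, from any base in $D'$, by walking around a spanning tree of $D'$. At a leaf, we add the value of the piece at each point when it is first visited. At any other node, we interrupt the walk when it first meets the set of a child, and construct that child's piece from the current point. By Eq. (3), the total length is $O(\ell|D|)$.

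At any moment, $f_k$ consists of the finished children of the $O(\ell)$ nodes on one branch, together with part of one leaf piece. That part has norm at most $\sqrt2\,|\psi\mathbf 1_Q|=O(\ell^{3/2})$, by Eq. (2). Step 3 now gives the height $O(\ell^{5/2})$. ∎

### 4.3. Choice of the directions

On a cube one could use the hat functions of all multigrid levels, as in Griebel's interpretation of multigrid [9]. For an arbitrary mask we use polynomials in $A$, in the manner of Bauerschmidt's finite range decomposition [15]. We sample the resulting functions as in the randomized Kaczmarz method of Strohmer and Vershynin [16].

**Lemma 4.** *There are nonzero functions $\psi_1,\dots,\psi_K$, supported in connected sets $D_1,\dots,D_K\subset\Omega$, such that*

$$\sum_{k=1}^K|D_k|=O(n\ell^2),\qquad \|\Pi_{\psi_K}\cdots\Pi_{\psi_1}\|\le\frac1{2n}.$$

*Proof.* We first bound the number $\nu(t)$ of eigenvalues of $A$ not exceeding $t$, following Li and Yau [17]. Take Euclidean-orthonormal eigenvectors $u_i$ for these eigenvalues and put $F=\sum_i|\hat u_i|^2$. Bessel's inequality gives $F\le n$. Moreover $\int F=\nu(t)$ and $\int aF\le t\,\nu(t)$. At least half of the mass of $F$ thus lies in $\{a\le2t\}$, and

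$$\nu(t)=O(n\,t^{d/2}). \tag{5}$$

In particular, every eigenvalue is at least $cn^{-2/d}$.

Write $\kappa=2\sin^2(\theta/2)$ with $0<\theta<\pi$. Choose $J=O(\ell)$ so that $2^J\theta\ge\pi$ for every eigenvalue. For $m=1,2,4,\dots,2^J$ and $x\in\Omega$, define

$$p_m(\kappa)=\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^{2d},\qquad q_m(\kappa)=m^2\kappa\,p_m(\kappa)^2,\qquad \psi_{m,x}=m\,p_m(A)\delta_x .$$

The function $p_m$ is a power of the normalized Fejér kernel, and is a polynomial of degree $d(m-1)$ in $\kappa$. Hence $\psi_{m,x}$ is supported in the set $D_{m,x}$ of points that can be reached from $x$ in at most $dm$ steps within $\Omega$. This set is connected and has $O(m^d)$ points.

For each eigenvalue there is an $m$ with $\pi/2<m\theta\le\pi$. For that $m$ we have $m^2\kappa\ge1/2$ and $p_m(\kappa)\ge(2/\pi)^{2d}$. With $c_0=\frac12(2/\pi)^{4d}$, it follows that

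$$\sum_{m,x}\langle e,\psi_{m,x}\rangle^2=\sum_m\langle e,q_m(A)e\rangle\ge c_0\|e\|^2 . \tag{6}$$

In the other direction, $q_m(\kappa)=O(\min\{1,(m^2\kappa)^{1-2d}\})$. Summing over dyadic ranges of $m^2\kappa$ with Eq. (5) gives

$$\sum_x\|\psi_{m,x}\|^2=\operatorname{tr}q_m(A)=O(n\,m^{-d}). \tag{7}$$

Let $Z=\sum_{m,x}\|\psi_{m,x}\|^2$, which is at least $c_0n$. Draw a pair $(m,x)$ with probability $\|\psi_{m,x}\|^2/Z$. Equations (6) and (7) give

$$\mathbb E\,\|\Pi_{\psi_{m,x}}e\|^2\le\Big(1-\frac{c_0}Z\Big)\|e\|^2,\qquad \mathbb E\,|D_{m,x}|=O\Big(\frac{n\ell}Z\Big).$$

Make $K=\lceil(Z/c_0)\ln(12n^3)\rceil$ independent draws. Summing over an orthonormal basis, the expected squared Hilbert–Schmidt norm of the product of the projections is at most $1/(12n^2)$. The expected total size of the sets is $O(n\ell^2)$. By Markov's inequality, with probability at least $1/3$ neither quantity exceeds three times its expectation. We fix one such outcome. ∎

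### 4.4. The resulting scheme

**Theorem 2.** *Let $d\ge2$, and let $\Omega\subset\mathbb Z^d$ be any connected set of $n\ge3$ points. There is a local SRJ scheme with the two weights $\omega_1=2$ and $\omega_2=1$ such that*

$$W=O(n\log^{13/2}n),\qquad \|G\|\le1/n .$$

*No step of the scheme increases the energy norm of the error.*

*Proof.* Take the product of projections in Lemma 4. By Lemmas 2 and 3, its $k$-th factor is exactly a product of one relaxation with weight 1 and $O(\ell^{7/2}|D_k|)$ edge reflections. The total number of edge reflections is at most some $L_*=O(n\ell^{11/2})$.

Replace each edge reflection by the product given in Lemma 1 for $\eta=1/(2nL_*)$. This product has length $O(\ell)$, so $W=O(n\ell^{13/2})$. All factors have norm at most one. The errors of the replacements therefore add up to at most $1/(2n)$, and $\|G\|\le1/n$. ∎

Repeating the cycle reaches a relative tolerance $\varepsilon<1$ with $O(n\log^{11/2}n\,\log(n/\varepsilon))$ relaxations. Since $W\ge n$ always, the dependence on $n$ is optimal up to logarithms. Perturbations introduced during the cycle are not amplified in the energy norm. This contrasts with ordinary SRJ schemes, whose weights must be ordered with care to prevent overflow [1, 2].

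The larger weight need not be exactly 2. Replacing it by $2-\epsilon$ changes $G$ by at most $W\epsilon$, so $\epsilon=1/(6W)$ still gives $\|G\|\le1/2$. On a square this means $\epsilon=N^{-2}$, up to logarithms. Theorem 1(a) shows that nearly linear work allows no larger value, again up to logarithms. For comparison, optimal SOR has $\epsilon$ of order $N^{-1}$.

### 4.5. Variable coefficients

Consider now

$$(\tilde Au)(x)=\sum_{y\sim x}a_{xy}\big(u(x)-u(y)\big),\qquad \Lambda^{-1}\le a_{xy}=a_{yx}\le\Lambda ,$$

with no smoothness assumption. A relaxation divides the residual by the diagonal entry. In the energy product of $\tilde A$, the weights 1 and 2 again give $\Pi_{\delta_x}$ and $\sigma_{\delta_x}$.

**Corollary 1.** *Theorem 2 holds for $\tilde A$ with $W=O(n\log^\gamma n)$, where $\gamma$ and the implied constant depend only on $d$ and $\Lambda$.*

*Proof.* The two energy norms are equivalent, so Lemma 3 remains valid. Lemma 2 holds after normalizing $\delta_x$. In Lemma 4 we keep the same functions $\psi_{m,x}$. The upper bound in Eq. (7) survives the change of norm. So does the lower bound in Eq. (6), because it states that $\sum\psi_{m,x}\psi_{m,x}^T\succeq c_0A^{-1}$, and $A^{-1}\succeq c\tilde A^{-1}$. Only Lemma 1 needs a substitute.

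Let $k>8$ be a large constant. If $n<k$, a bounded number of Gauss–Seidel iterations suffices. Otherwise, enclose the given edge in a connected set $D\subset\Omega$ of $k$ points. Since $D$ is connected, the reflections $\sigma_{\delta_x}$, $x\in D$, generate an irreducible group on $H_D$.

Suppose that this group is finite. By Coxeter's classification it is then of type $A_k$, $B_k$ or $D_k$. In these types, the cosine between non-orthogonal roots has modulus at least $1/2$. The set $D$ contains at least $k-1$ edges, each with a negative cosine. Hence $v=\sum_{x\in D}\delta_x/\|\delta_x\|$ satisfies $\|v\|^2\le k-(k-1)=1$. However, at least $k^{1/d}$ lattice edges leave $D$, because $d\ge2$. This gives $\|v\|^2\ge ck^{1/d}$, a contradiction for large $k$.

Eaton and Perlman [18] proved that an infinite irreducible subgroup of $O(k)$ generated by reflections is dense. There are finitely many shapes for $D$, and its coefficients range over a compact set. For any fixed $\eta_0>0$, words of uniformly bounded length therefore form an $\eta_0$-net of $O(k)$.

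We conclude with the Solovay–Kitaev iteration [19]. Suppose that words of length at most $L$ form an $\eta$-net, with $\eta$ small. Any element of $O(k)$ is then such a word times at most $k/2$ plane rotations through angles $O(\eta)$. Each of these is the commutator of two rotations through angles $O(\sqrt\eta)$. Replacing these two by words changes the commutator by $O(\eta^{3/2})$. Words of length at most $(2k+1)L$ thus form an $O(\eta^{3/2})$-net. Iterating gives Lemma 1 with a fixed power of $\log(1/\eta)$, and the proof of Theorem 2 applies. ∎

## 5. A direct solver with unrestricted weights

For weights in $(0,2]$ we have $\Gamma=1$, and Theorem 1(c) gives $SW\ge cN^{d+2}$ on the cube. Nearly linear work then requires about $N^2$ sweeps. Ordinary SRJ schemes also use weights far outside this interval. We show that unrestricted weights remove the obstruction on the square, and even give the exact solution.

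**Lemma 5.** *If $D\subset\Omega$ is connected, every operator acting on $H_D$ is a finite product of relaxations, with real weights, at points of $D$.*

*Proof.* Put $E_x=\delta_x\langle\delta_x,\cdot\rangle$. The operators $R_x^\omega$ with $\omega<1$ form the one-parameter group generated by $E_x$. Let $\mathfrak g$ be the Lie algebra generated by the $E_x$, $x\in D$. For $X\in\mathfrak g$,

$$[E_x,X]+[E_x,[E_x,X]]=2E_xX-2E_xXE_x .$$

The last term is a multiple of $E_x$, so $E_xX\in\mathfrak g$. Multiplying along a path from $x$ to $y$ shows that $\delta_x\langle\delta_y,\cdot\rangle\in\mathfrak g$. Thus $\mathfrak g=\mathfrak{gl}(H_D)$, and the relaxations generate all operators with positive determinant.

The operator $R_x^2$ supplies the other sign. Finally, every singular operator is a product of invertible ones and copies of $R_x^1$, which has corank one. ∎

The next proof stores intermediate results in some components of the error itself. With this storage it runs George's nested dissection [20] in the style of a systolic array [21].

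**Theorem 3.** *Let $\Omega$ be the cube, with $d\in\{2,3\}$ and $N+1$ a power of two. There is a local SRJ scheme for $A$, with real weights, such that $G=0$ and $S=O(N)$. Its work is $O(N^2\log N)$ for $d=2$ and $O(N^4)$ for $d=3$. Every scheme with $G=0$ has $S>d(N-1)$.*

*Proof.* For the lower bound, start from $u=0$ and let $b$ be the indicator of a corner. After $s$ sweeps, $u$ is supported within $s-1$ lattice steps of that corner. The solution is positive at the opposite corner.

**Step 1: registers.** Fix a large power of two $k$, independent of $N$. If $N<k$, Lemma 5 suffices. Otherwise, group the points into *cells* according to the value of $\lfloor x/k\rfloor$. The *skeleton* $\Sigma$ consists of the points with some coordinate divisible by $k$, and the other points are *inner*. Each cell has $(k-1)^d$ inner points and at most $dk^{d-1}$ skeleton points.

Choose an orthonormal basis for the functions on the inner points of one cell, and translate it to the other cells. Inner points of different cells are not neighbours, so we obtain an orthonormal family $\rho_i$. For $x\in\Sigma$, let $\phi_x$ be the component of $\delta_x$ orthogonal to all $\rho_i$. Every error has a unique expansion

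$$e=\sum_iz_i\rho_i+\sum_{x\in\Sigma}e(x)\,\phi_x .$$

We call the $z_i$ *registers*. The numbers $g_x=\langle e,\phi_x\rangle$ satisfy $g=A_\Sigma\,e|_\Sigma$, where $A_\Sigma$ is the Schur complement of $A$ on the skeleton.

Each of the following instructions changes only the indicated coefficient of the expansion. The register $j\ne i$ belongs to the cell of $i$ or to an adjacent cell, and $x$ belongs to the cell of $i$.

| Instruction | Operator |
|---|---|
| $z_i\leftarrow z_i+z_j$ | $I+\rho_i\langle\rho_j,\cdot\rangle$ |
| $z_i\leftarrow z_i+g_x$ | $I+\rho_i\langle\phi_x,\cdot\rangle$ |
| $e(x)\leftarrow e(x)-z_i$ | $I-\phi_x\langle\rho_i,\cdot\rangle$ |
| $z_i\leftarrow t\,z_i$, with $t\in\mathbb R$ | $V_iR_y^{1-t}V_i^{-1}$ |

In the last row, $y$ is an inner point of the cell, and $V_i$ is a fixed orthogonal operator acting on the cell with $V_i\delta_y=\rho_i$.

These operators act on the block of at most $3^d$ cells around the cell of $i$. Up to translation and the value of $t$, there are only boundedly many of them. By Lemma 5, each costs $O(1)$ relaxations. Cells whose indices agree modulo 4 have separated blocks and can be treated in the same sweeps.

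It now suffices to clear the registers, read $g$, compute $w=A_\Sigma^{-1}g$ in the registers, subtract $w$ from $e|_\Sigma$, and clear the registers again. The resulting error is zero.

We group the registers into *words* of length $dk^{d-1}$. In one *round*, each cell may clear a word, or add to it a matrix multiple of a word in the same or an adjacent cell. With scratch words, a round costs $O(1)$ sweeps and $O(1)$ relaxations per active cell. The program below needs a number of words per cell that is independent of $k$. Each cell holds $\lfloor(k-1)^d/(dk^{d-1})\rfloor$ words, which is enough for large $k$.

**Step 2: nested dissection.** Let $Q$ be an open dyadic subcube of $(0,N+1)^d$, of side $\mu k$ with $\mu\ge2$. Let $X_Q$ be the set of its grid points on its $d$ central hyperplanes. Let $\partial Q$ be the set of points of $\Omega\setminus Q$ with a neighbour in $Q$.

The sets $X_Q$ partition $\Sigma$. We eliminate them in order of increasing size. When $X_Q$ is eliminated, it is coupled only to $\partial Q$. Hence there are matrices $F_Q$ and $K_Q$, independent of $g$, such that $w$ is obtained from the forward pass

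$$g_{\partial Q}\leftarrow g_{\partial Q}+F_Q\,g_{X_Q}$$

in order of increasing size, followed by the backward pass

$$w_{X_Q}=K_Q\,g_{X_Q}+F_Q^T\,w_{\partial Q}$$

in order of decreasing size.

Consider the box of cells meeting the closure of $Q$. Each face or central hyperplane of $Q$ occupies at most $\mu^{d-1}$ cells of one coordinate slice of this box, and every slice has at least that many cells. Each update is thus a bounded number of products of a dense matrix $M$ with data in a source slice, the result being added to a target slice.

**Step 3: dense products.** We may assume that the two slices are perpendicular. If they are parallel, we first move the data to scratch words in a perpendicular slice, which is itself such a product.

For $d=3$, let the source words $s_{j_2j_3}$ lie in a slice with fixed $j_1$, and let the target have fixed $j_3$. We proceed in three stages.

1. Copy the source along direction 1.
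2. Shift the copies both ways along direction 2, so that the cell $(j_1,j_2,j_3)$ accumulates $\sum_jM_{(j_1,j_2),(j,j_3)}\,s_{jj_3}$.
3. Sum these words along direction 3 into the target.

This takes $O(\mu)$ rounds and a bounded number of words per cell. For $d=2$ the index $j_2$ is absent, and the second stage is one multiplication per cell. The work is then $O(\mu^2)$.

Cubes of equal size can be processed in $2^d$ classes, with disjoint boxes within each class. Summing over the dyadic values of $\mu$ gives $S=O(N)$. For $d=2$, each of the $O(\log N)$ sizes costs $O(N^2)$ work. For $d=3$, we have $W\le nS=O(N^4)$. ∎

An ordinary SRJ scheme has $G=0$ only if every $1/\kappa$ occurs among its weights. For these values of $N$ that takes at least $cN^d$ iterations, because the numbers $\cos(j\pi/(N+1))$, $1\le j<(N+1)/2$, are linearly independent over $\mathbb Q$.

The speed of Theorem 3 has a price. For $d=2$, Theorem 1(c) shows that any scheme with these values of $S$ and $W$ amplifies some error by at least $c\,(N/\log N)^{1/2}$ before removing it.

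## 6. Conclusions and future work

Scheduling the mask together with the weights changes the complexity of point relaxation. For the Poisson problem on the $N\times N$ square, the results are as follows.

| Weights | Goal | Upper bound | Lower bound |
|---|---|---|---|
| One level | halve the error | $W=O(N^3)$, by SOR | $W\ge cN^3$ |
| 1 and 2 | halve the error | $W=O(N^2\log^{13/2}N)$ | $W\ge N^2$ and $SW\ge cN^4$ |
| Any real, with $N+1$ a power of two | exact solution | $W=O(N^2\log N)$ and $S=O(N)$ | $W\ge N^2$ and $S\ge2N-1$ |

With weights in $(0,2]$ and $d\ge2$, the whole gain in the exponent occurs between $P=1$ and $P=2$. The nearly linear bound holds on every connected mask, and for rough, uniformly elliptic coefficients.

These are complexity results, and we do not propose the schemes as practical replacements for multigrid. We have neither estimated the constants nor tested the schemes numerically. A schedule serves all right-hand sides, but it must be computed and stored beforehand. Theorem 3 also assumes exact arithmetic.

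Two questions remain open. One is whether weights in $(0,2]$ allow strictly linear work. The other is whether a simple periodic mask, with numerically optimized weights, captures part of the gain at the resolutions used in practice.
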